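# Formation and Dissolution Homophily Can Be Separated from a Cross-Section Unless They Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic network model of Jiang, Yao and Yu (2026), edges form according to one set of latent traits and dissolve according to another. We ask how much of this structure survives in a single stationary snapshot. Suppose that the trait of larger dimension has dimension at least three and has a density. The other trait and the two node heterogeneity parameters may depend on it arbitrarily. We prove that the law of one snapshot determines both transition matrices, up to one time scale per node, whenever the two dimensions differ. When they are equal, the same holds unless the two homophily effects cancel exactly on part of the population. The statement fails in dimension two. We also give a polynomial-time estimator whose information-weighted squared error is of the order of the inverse average degree, however slowly the degree diverges. This rate is optimal. The proofs rest on a rigidity theorem for entrywise quotients of low-rank matrices.

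## 1 Introduction

Similar individuals may be linked more often because they form ties more readily, or because their ties last longer. Telling these explanations apart is usually taken to require longitudinal data. Krivitsky and Handcock (2014) point out that a cross-section cannot do so for homophily between groups. In autoregressive networks (Jiang, Li and Yao, 2023), the stationary law depends only on the ratio of the formation and dissolution probabilities; see also Zhu (2026). In the two-way heterogeneity model of Jiang et al. (2025), the dynamic parameters drop out of that law altogether.

Jiang, Yao and Yu (2026) give each mechanism its own node heterogeneity parameters and its own latent traits. For co-authorship networks they display two embeddings of the authors, one for formation and one for dissolution, both computed from transition frequencies. We ask whether both embeddings can be recovered without observing any transition.

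In their model without covariates, the stationary odds are the entrywise quotient of two low-rank matrices. If the link were exponential, the log-odds would be a difference of two low-rank matrices, and such a difference can be split in many ways. A quotient is far more rigid, because its zeros belong to the numerator and its poles to the denominator. Three things make this hard to exploit. The traits are unobserved. All probabilities are positive, so no pair of nodes is near a zero or a pole. Finally, the two traits may be equal, overlapping or nonlinearly related, so arguments for generic pairs of matrices do not apply.

Table 1 places the result among related work. Static latent space methods estimate a single low-rank matrix. Entrywise products of low-rank matrices have been studied as a factorization model (see Gillis et al., 2026), but a product again has bounded rank, whereas a quotient generally does not. We know of no published identification theorem for the quotient.

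**Table 1.** Scope of related methods.

| | Node-specific parameters | Latent traits | Separates formation from dissolution | Needs only one network |
|---|:-:|:-:|:-:|:-:|
| Ma et al. (2020); Rubin-Delanchy et al. (2022) | ✓ | ✓ | | ✓ |
| Krivitsky and Handcock (2014) | | | ✓ | |
| Jiang et al. (2025) | ✓ | | ✓ | |
| Jiang, Yao and Yu (2026) | ✓ | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ | ✓ |

The paper makes three contributions.

- We identify both transition matrices, up to node-wise time scales, under arbitrary dependence between the two traits. No common latent space, pure nodes or eigenvalue signs are assumed. For analytically parametrized traits, our non-cancellation condition is necessary as well as sufficient.
- We show that the identification is stable and computable. For fixed latent dimensions, a polynomial-time algorithm turns any spectral-norm estimate of the stationary edge probabilities into an equally accurate estimate of both embeddings.
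- We prove a matching lower bound. It also holds for a sequence of snapshots, where the time-averaged network already attains the optimal rate.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

We write $[p]=\{1,\dots,p\}$ and use $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ the Frobenius and nuclear norms, and $\sigma_k(\cdot)$ the $k$th largest singular value. Constants $c,C$, and those implicit in $\lesssim$, may depend on the law of the traits and on fixed tuning constants. They do not depend on the network size, the number of snapshots, the sparsity or the noise level.

## 2 Models

Let $X_t=(X^t_{ij})$, $t=1,\dots,n$, be undirected networks on $[p]$ without self-loops. The edge processes are independent stationary Markov chains with

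$$
\begin{aligned}
P(X^t_{ij}=1\mid X^{t-1}_{ij}=0)&=A_{ij}=\theta_i\theta_j\,U_{i,1}^\top\Lambda_1U_{j,1},\\
P(X^t_{ij}=0\mid X^{t-1}_{ij}=1)&=B_{ij}=\eta_i\eta_j\,U_{i,2}^\top\Lambda_2U_{j,2}.
\end{aligned}\tag{2.1}
$$

Here $U_{i,k}\in\mathbb R^{d_k}$ is a unit vector and $\Lambda_k$ is diagonal and nonsingular. This is the model of Jiang, Yao and Yu (2026) without observed covariates, which is the version they fit to co-authorship and co-citation data. Our main interest is the case $n=1$.

Let $\rho\in(0,1]$ be a sparsity parameter and put $d=d_1+d_2$. Define $\tau_i>0$ and a unit vector $w_i=(u_i,v_i)\in\mathbb R^{d}$ by

$$
\sqrt\rho\,\tau_iu_i=\theta_i|\Lambda_1|^{1/2}U_{i,1},\qquad \tau_iv_i=\eta_i|\Lambda_2|^{1/2}U_{i,2}.
$$

We call $w_i$ the *position* of node $i$ and $\tau_i$ its *time scale*. The *signature* is $J=(J_1,J_2)$, where $J_k=\operatorname{sgn}\Lambda_k$ with the positive entries listed first. For $x=(u(x),v(x))$ and $y=(u(y),v(y))$ set

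$$
a(x,y)=u(x)^\top J_1u(y),\qquad b(x,y)=v(x)^\top J_2v(y),
$$

and write $a_{ij}=a(w_i,w_j)$, $b_{ij}=b(w_i,w_j)$ and $R_{ij}=a_{ij}/b_{ij}$. Then

$$
A_{ij}=\rho\,\tau_i\tau_ja_{ij},\qquad B_{ij}=\tau_i\tau_jb_{ij},\qquad P_{ij}:=P(X^t_{ij}=1)=\frac{\rho a_{ij}}{\rho a_{ij}+b_{ij}}.\tag{2.2}
$$

The diagonal entries of $A$, $B$, $R$ and $P$ are defined by the same formulas.

A snapshot carries no information on the time scales. Moreover, $A$ and $B$ are unchanged when all positions are multiplied by an element of

$$
\mathcal G=\{\operatorname{diag}(G_1,G_2):G_k^\top J_kG_k=J_k,\ k=1,2\}.
$$

The most one can hope to recover is therefore the positions modulo $\mathcal G$ and node-wise scaling. This includes every contrast $B_{ij}B_{kl}/(B_{il}B_{kj})$ of dissolution probabilities, and hence the homophily in tie durations.

## 3 Estimation

### 3.1 A balance equation

Stationarity gives $(1-P_{ij})A_{ij}=P_{ij}B_{ij}$, which is linear in $P_{ij}$ and bilinear in the positions. Let $Y$ be a symmetric estimate of $P$. Let $J'$ be a trial signature, with forms $a'$ and $b'$. For families of vectors $z=(z_i)_{i\in I'}$ and $z'=(z'_j)_{j\in I}$, define the $I'\times I$ residual matrix

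$$
\mathcal E(z,z')_{ij}=(1-Y_{ij})\,a'(z_i,z'_j)-\rho^{-1}Y_{ij}\,b'(z_i,z'_j).\tag{3.1}
$$

We look for positions whose residual matrix has small spectral norm.

### 3.2 Estimation for model (2.1)

This problem is not convex. However, the positions of a few nodes determine almost all the others through linear equations, so a short list of starting values suffices.

> **Algorithm for estimating the positions**
>
> **Input:** $Y$, $d_1$, $d_2$, $\rho$, the constant $\kappa$ in (C1) below, a noise level $\varepsilon\in(0,1]$ and a small constant $\delta>0$.
>
> 1. Soft-threshold the eigenvalues of $Y$ at $\varepsilon p\rho$, and truncate the entries of the result to $[0,\rho\kappa/(1+\rho\kappa)]$. Call this matrix $\hat P$, and set $\hat R_{ij}=\hat P_{ij}/\{\rho(1-\hat P_{ij})\}$.
>
> 2. Run through all signatures $J'$, all tuples $K$ of $d_1d_2$ distinct nodes, and all choices of $(\check w_k)_{k\in K}$ from a $\sqrt\varepsilon$-net of the unit sphere. For each choice, build a candidate $(J',I,w')$ as follows.
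>
>    (a) Define $\hat M_j\xi=\big(a'(\check w_k,\xi)-\hat R_{kj}\,b'(\check w_k,\xi)\big)_{k\in K}$. Let $\tilde w_j$ be a unit minimizer of $\|\hat M_j\xi\|$, signed so that $b'(\check w_k,\tilde w_j)\ge0$ for the first $k\in K$. Let $I$ consist of the $\lceil(1-\delta)p\rceil$ nodes with the largest $\sigma_{d-1}(\hat M_j)$.
>
>    (b) Restricting to $I$, minimize
>    $$\|\mathcal E(\tilde w,\tilde w)+\mathcal E(\Delta,\tilde w)+\mathcal E(\tilde w,\Delta)\|+\textstyle\sum_{j\in I}\|\Delta_j\|^2$$
>    subject to $\max_j\|\Delta_j\|\le2$. Set $w'=\tilde w+\Delta$.
>
>    (c) While $I$ contains distinct $i,j$ with $b'(w'_i,w'_j)<1/(2\kappa)$, delete both.
>
> 3. Among the candidates with $|I|\ge(1-2\delta)p$, keep one minimizing $\|\mathcal E(w',w')\|$. If there is none, return arbitrary unit vectors.
>
> 4. Minimize $\|\mathcal E(\hat w,w')\|+\varepsilon p\max_i\|\hat w_i\|$ over $k\in I$ and $(\hat w_i)_{i\in[p]}$, subject to $b'(\hat w_i,w'_k)=1$ for all $i$.
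>
> **Output:** $\hat J=J'$ and $\hat w_1,\dots,\hat w_p$.

**Remark 1.** (i) Step 2(b) is a convex program, and so is Step 4 for each $k$. It is enough to solve them to additive accuracy $\varepsilon p$. For fixed $d$ the running time is polynomial in $p$ and $1/\varepsilon$, although the exponent is large.

(ii) Step 1 is singular value thresholding in the spirit of Chatterjee (2015). Guessing the values of a few nodes is the exhaustive sampling idea of Arora, Karger and Karpinski (1999). Step 2(b) is a one-step Gauss–Newton correction.

## 4 Theoretical analysis

### 4.1 Identification

We use the following conditions.

- **(C1)** The positions $w_1,w_2,\dots$ are i.i.d. from a law $\mu$ with support $\mathcal S$. For some $\kappa\ge1$, we have $a(x,y)\ge1/\kappa$ and $b(x,y)\ge1/\kappa$ for all $x,y\in\mathcal S$.
- **(C2)** $d_1\ge\max(d_2,3)$, the direction $u_1/\|u_1\|$ has a density on the sphere, and $v_1$ is not confined to a proper subspace of $\mathbb R^{d_2}$.
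- **(C3)** Either $d_1>d_2$, or $P(R_{12}R_{34}=R_{14}R_{32})=0$.

The roles of formation and dissolution in (C2) and (C3) may be exchanged. Nothing is assumed about the dependence between $u_1$ and $v_1$, and $v_1$ may have a discrete direction.

**Theorem 1.** *Let (C1) and (C2) hold.*

*(1) Suppose that (C3) holds. Then, almost surely, the following is true for all sufficiently large $p$. Let $A'$ and $B'$ be symmetric matrices of ranks at most $d_1$ and $d_2$, with off-diagonal entries in $(0,1]$. They give the same law of one snapshot as $A$ and $B$ if and only if*
$$A'=DAD\quad\text{and}\quad B'=DBD$$
*for a positive diagonal matrix $D$.*

*(2) Suppose that $P(R_{12}R_{34}=R_{14}R_{32})=1$. Then every symmetric $B'$ of rank at most $d_2$ with sufficiently small positive entries gives the same law of one snapshot, when paired with a suitable $A'$ of rank at most $d_1$.*

In case (2) the two homophily effects cancel, and the snapshot follows the $\beta$-model (Chatterjee, Diaconis and Sly, 2011).

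**Remark 2.** (i) Suppose that $(U_{1,1},U_{1,2})$ is a real-analytic function of a random vector having a density on a connected open set. An analytic function of such vectors vanishes with probability zero or one, so the probability in (C3) is zero or one. Theorem 1 is then a dichotomy.

(ii) Given (C2), condition (C3) holds if $U_{1,1}$ and $U_{1,2}$ are independent. If they are equal, it holds exactly when $\Lambda_1$ is not proportional to $\Lambda_2$, because a bilinear form of rank at least two is an irreducible polynomial.

(iii) The number three in (C2) is sharp. Take $J_1=J_2=\operatorname{diag}(1,-1)$ and $w_i\propto(1,z_i^2;\,1,z_i)$, with $z_i$ uniform on $(0,1/2)$. Then
$$R_{ij}=\frac{1-z_i^2z_j^2}{1-z_iz_j}=1+z_iz_j.$$
All the other conditions hold, yet the same odds arise from a model with no dissolution homophily.

(iv) The density assumption cannot simply be dropped. In a block model with $d_1=d_2$ classes, the matrix of dissolution probabilities between classes can be chosen freely. This is the situation described by Krivitsky and Handcock (2014).

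### 4.2 Convergence rates

Some nodes are harder to locate than others, even when all other positions are known. To measure this, put

$$
\Psi_x(\xi,y)=b(x,y)\,a(\xi,y)-a(x,y)\,b(\xi,y),\qquad
\iota(x)=\min_{\xi\perp x,\ \|\xi\|=1}\int\Psi_x(\xi,y)^2\,\mu(dy).
$$

Up to constants, $p\rho\,\iota(x)$ is the smallest Fisher information in one snapshot about the direction of a node at $x$, given all other positions. Our loss weights each node by this information:

$$
\mathcal L(\hat w,w)=\inf_{g\in\mathcal G}\ \frac1p\sum_{i=1}^p\iota(w_i)\sin^2\angle(g\hat w_i,w_i).
$$

**Theorem 2.** *Let (C1)–(C3) hold. Then $\iota>0$ holds $\mu$-almost everywhere. For every sufficiently small $\delta>0$ there is a constant $C$ such that, almost surely, the following is true for all sufficiently large $p$. Whenever $\|Y-P\|\le\varepsilon p\rho$, the output of the algorithm satisfies*
$$\mathcal L(\hat w,w)\le C\varepsilon^2.$$
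*If also $\varepsilon\le1/C$, then $\hat J=J$.*

To apply Theorem 2 to one or several snapshots, we describe the speed of the dynamics by a parameter $\omega$.

- **(C4)** For some $\omega\in(0,1/2]$, we have $\omega/\kappa\le\tau_i^2\le\omega$ for all $i$.

Put $N=p\rho\max(1,n\omega)$. This is the order of the expected number of tie spells observed per node. For $n=1$ it is the order of the average degree.

**Corollary 1.** *Let (C1)–(C4) hold. Take $\delta$ as in Theorem 2 and $\varepsilon=\min(1,C_0N^{-1/2})$, with $C_0$ large enough. Consider either of the following cases.*

*(1) $n=1$, $p\rho\to\infty$, and $Y$ is $X_1$ with all edges at nodes of degree above $2\kappa p\rho$ removed.*

*(2) $n\le p$, $p\rho\ge\log^2p$, and $Y=n^{-1}\sum_tX_t$.*

*Then $\mathcal L(\hat w,w)\le C/N$ with probability tending to one as $p\to\infty$.*

**Remark 3.** (i) Suppose that no nonzero bilinear form in $(u_1,v_1)$ vanishes almost surely, as when $U_{1,1}$ and $U_{1,2}$ are independent. Then $\Psi_x(\xi,\cdot)=0$ on $\mathcal S$ forces $u(\xi)v(x)^\top=u(x)v(\xi)^\top$, that is, $\xi\parallel x$. By compactness, $\iota$ is bounded below on $\mathcal S$, and the weights can be omitted. Both $(a_{ij})$ and $(b_{ij})$ are then recovered, up to a common diagonal scaling, with mean squared error $O(1/N)$.

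(ii) In general the weights are needed. Let $J_1,J_2$ be identity matrices and
$$w_i\propto(\cos\phi_i,\sin\phi_i,z_i;\ \cos\phi_i,\sin\phi_i),$$
with $(\phi_i,z_i)$ uniform on $[-1/4,1/4]^2$. Conditions (C1)–(C3) hold and $R_{ij}=1+z_iz_j/\cos(\phi_i-\phi_j)$. Changing $\phi_i$ alone changes the law of a snapshot by $O(p\rho z_i^2)$ in Kullback–Leibler divergence. Thus a fraction of order $(p\rho)^{-1/2}$ of the nodes cannot be located.

### 4.3 A lower bound

Given the positions $w$, let $\mathcal N$ be the set of configurations obtained by rotating each $u_i$ through an angle of at most $c_0N^{-1/2}$, where $c_0$ is a small constant. The $v_i$ and $\tau_i$ are left unchanged.

**Theorem 3.** *Let (C1)–(C4) hold. There is $c>0$ such that, almost surely, for all sufficiently large $p$ and all $n,\rho,\omega$ with $N\ge1$,*
$$
\inf_{\hat w}\ \sup_{w^\dagger\in\mathcal N}E_{w^\dagger}\,\mathcal L(\hat w,w^\dagger)\ge c/N.
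$$
*The infimum is over all estimators based on the ordered sequence $X_1,\dots,X_n$.*

The bound in Corollary 1 holds uniformly over $\mathcal N$, because these rotations move $P$ by $O(p\rho N^{-1/2})$ in spectral norm and $\sqrt\iota$ is Lipschitz. The rate $1/N$ is therefore optimal. In case (2) it is attained without knowing the order of the snapshots.

## 5 Summary and Discussion

Under (C1)–(C3), a cross-section of model (2.1) identifies everything that the full dynamics identify, except for one time scale per node. The formation and dissolution embeddings can be estimated together at the optimal rate.

The conclusion depends on stationarity and on the bilinear form of the transition probabilities, so the choice of link matters for what a cross-section can reveal. We have treated the latent dimensions as known. The constants, including the admissible range of $\delta$, depend on $\mu$ and are not explicit. Our algorithm establishes polynomial-time attainability, and we have not studied it numerically. Practical algorithms, growing dimensions and observed covariates remain open.

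## Appendix A

Throughout, $r=d_1\ge3$, and the forms $a$ and $b$ are extended bilinearly to $\mathbb C^d$. "General" means outside a proper algebraic subset, and "dense" refers to the Zariski topology unless stated otherwise.

We use Bertini's theorem in the following form (Jouanolou, 1983, Théorème 6.3). If a morphism from a smooth irreducible complex variety to a projective space has an image of dimension at least two, then the preimage of a general hyperplane is nonempty, irreducible and reduced. We also use Chevalley's theorem that projections of constructible sets are constructible.

### A.1 Technical lemmas

Among the irreducible algebraic subsets of $\mathbb C^d$ of positive $\mu$-measure, choose one of least dimension. Its proper algebraic subsets are $\mu$-null. By (C2), the map $x\mapsto[u(x)]$ from this set to $\mathbb P^{r-1}$ is dominant. Let $\mathcal V$ be a smooth dense open subset on which $u\ne0$ and this map is a submersion. Then $\mu(\mathcal V)>0$.

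For a nonzero linear form $h$ on $\mathbb C^r$, taken up to scale, put
$$\mathcal V_h=\{x\in\mathcal V:h(u(x))=0\}.$$
This is a reduced hypersurface. By Bertini's theorem it is nonempty and irreducible for all $h$ in a dense open set $\Omega$. Since a submersion is an open map, we have the following facts for $h\in\Omega$.

- A linear form in $u$ that vanishes on $\mathcal V_h$ is a multiple of $h$.
- Distinct $h$ give distinct $\mathcal V_h$. Hence a nonzero regular function vanishes on only finitely many of them.

For a polynomial map $f:\mathcal V\to\mathbb C^r$ and a polynomial $e$, define

$$
\begin{aligned}
T_0(e)&=\{h\in\Omega: e=0\text{ on }\mathcal V_h\},\\
T_1(f)&=\{h\in\Omega:\text{for some linear form }\ell,\ \ell(f)\text{ vanishes on }\mathcal V_h\text{ but not on all of }\mathcal V\},\\
T_2(f,e)&=\{h\in\Omega:\text{for some linear form }\ell,\ h(f)=e\,\ell(u)\text{ on }\mathcal V_h\}.
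\end{aligned}
$$

The first lemma is a variant of the fundamental theorem of projective geometry, together with its infinitesimal form. Related hyperplane arguments underlie linearity theorems for maps between balls (Faran, 1986). The computation in part (2) is the classical one for projective vector fields.

**Lemma 1.** *(1) If $T_1(f)$ is dense, then $f=s\,Gu$ on $\mathcal V$ for an invertible matrix $G$ and a nonzero regular function $s$.*

*(2) If $e\not\equiv0$ on $\mathcal V$ and $T_2(f,e)$ is dense, then $f=e\,Gu+s\,u$ on $\mathcal V$ for a matrix $G$ and a scalar function $s$.*

*Proof.* (1) Let $\mathcal F$ be the span of the coordinates of $f$, viewed as functions on $\mathcal V$. Consider the constructible set
$$\Gamma=\{(h,[q])\in\Omega\times\mathbb P(\mathcal F):q=0\text{ on }\mathcal V_h\}.$$
It dominates $\Omega$, which has dimension $r-1$. Its fibres over $\mathbb P(\mathcal F)$ are finite, and $\dim\mathbb P(\mathcal F)\le r-1$. Hence $\dim\mathcal F=r$, and some irreducible locally closed $\Gamma_0\subset\Gamma$ dominates both factors.

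Let $\mathcal V^0=\{x\in\mathcal V:f(x)\neq0\}$. The image of $[f]:\mathcal V^0\to\mathbb P^{r-1}$ lies in no hyperplane. Suppose that it had dimension at most one. It would then meet each hyperplane in a finite set, so $[f]$ would be constant on the irreducible set $\mathcal V_h\cap\mathcal V^0$ for general $h$. Since $r\ge3$, two general points of $\mathcal V^0$ lie on a common such $\mathcal V_h$. So $[f]$ would be constant, which is a contradiction.

Bertini's theorem therefore applies to $[f]$. For general $q\in\mathcal F$, the zero divisor of $q$ on $\mathcal V^0$ is irreducible and reduced. For general $(h,[q])\in\Gamma_0$ this divisor must equal $\mathcal V_h\cap\mathcal V^0$. Thus $q/h(u)$ is a regular function on $\mathcal V^0$ with no zeros.

Up to scalars there are only countably many such functions, since each is determined by its orders along the finitely many boundary divisors of a normal projective compactification. A dense open set of forms $h$ is not covered by countably many proper subspaces. Hence a single function $s$ occurs for $r$ linearly independent forms $h$. It follows that $\mathcal F=\{s\,h(u):h\text{ linear}\}$, that is, $f=sGu$ with $G$ invertible. As $u\ne0$ on $\mathcal V$, the function $s$ extends regularly to $\mathcal V$.

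(2) The set $T_2(f,e)$ is constructible and dense, so it is also dense in the usual topology. Work near a point where $e$ and the first coordinate $u^{(1)}$ of $u$ are nonzero. Choose holomorphic coordinates $(z,t)$ with $u/u^{(1)}=(1,z)$ and $z\in\mathbb C^{r-1}$. Write
$$f/(e\,u^{(1)})=(0,V)+s_0\,(1,z).$$
For a dense set of affine hyperplanes $\{\alpha^\top z=\alpha_0\}$, the restriction of $\alpha^\top V$ to the hyperplane is affine in $z$ and independent of $t$. By continuity, $\partial_tV=0$, and $\alpha^\top\partial_z^2V[\zeta,\zeta]=0$ whenever $\alpha^\top\zeta=0$.

Thus $\partial_z^2V[\zeta,\zeta]$ is parallel to $\zeta$ for every $\zeta$. Since $r-1\ge2$, this means
$$\partial_i\partial_jV_k=\delta_{ik}\psi_j+\delta_{jk}\psi_i$$
for some functions $\psi_j$. For $i\ne l$, compute $\partial_i\partial_l^2V_i$ and $\partial_i^2\partial_lV_i$ each in two ways. This gives $\partial_l\psi_l=0$ and $2\partial_l\psi_i=\partial_i\psi_l$. Exchanging $i$ and $l$ shows that $\psi$ is constant.

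Hence $V=V_0+V_1z+(\psi^\top z)z$ with constant $V_0$ and $V_1$, and
$$(0,V)=(-\psi^\top z,\ V_0+V_1z)+(\psi^\top z)(1,z).$$
So $f-eGu$ is parallel to $u$ on an open set, for a constant matrix $G$. This is a polynomial condition, and it therefore holds on all of $\mathcal V$. ∎

For $y\in\mathcal S$ let $h_y(u)=u^\top J_1u(y)$, so that $\mathcal V_{h_y}$ is the zero set of $a(\cdot,y)$ on $\mathcal V$. Call $y$ *regular* if $h_y\in\Omega$ and $b(\cdot,y)$ does not vanish identically on $\mathcal V_{h_y}$.

**Lemma 2.** *Under (C1)–(C3), $\mu$-almost every $y$ is regular, and $\iota(y)>0$ for every regular $y$.*

*Proof.* By (C2), $h_y\in\Omega$ almost surely. Suppose that $b(\cdot,y)$ vanishes on $\mathcal V_{h_y}$ for all $y$ in a set $T$ of positive measure. The forms $h_y$, $y\in T$, are dense by (C2), and $b(\cdot,y)\not\equiv0$ on $\mathcal V$ by (C1). Lemma 1(1), applied to $f=(v,0)\in\mathbb C^r$, gives $(v,0)=sGu$.

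If $d_2<r$ this is impossible, because the coordinates of $sGu$ are linearly independent. If $d_2=r$, then $s\not\equiv0$ on $\mathcal V_{h_y}$ for almost every $y\in T$, and so $G^\top J_2v(y)=t(y)J_1u(y)$ for a scalar $t(y)$. Hence $b(x,y)=s(x)t(y)a(x,y)$ for $x\in\mathcal V$. It follows that $R_{12}R_{34}=R_{14}R_{32}$ almost surely on the event $\{w_1,w_3\in\mathcal V,\ w_2,w_4\in T\}$. This contradicts (C3).

Now let $y$ be regular and suppose that $\Psi_y(\xi,\cdot)=0$ almost everywhere. This polynomial then vanishes on $\mathcal V$. Restricting it to the irreducible set $\mathcal V_{h_y}$ shows that $a(\xi,\cdot)=0$ there, so $u(\xi)=t\,u(y)$ for some $t$. Then $a(y,\cdot)\,b(ty-\xi,\cdot)=0$ almost everywhere. By (C1) and (C2), $v(\xi)=t\,v(y)$. Thus $\xi\parallel y$, and $\iota(y)>0$. ∎

We next pass to finitely many nodes. Let $\mathcal P$ be the space of polynomials on $\mathbb C^d$ of degree at most $2d+2$, put $k_0=(r+1)\dim\mathcal P$, and write $h_j=h_{w_j}$. Call $(w_1,\dots,w_m)$ *generic* if the following hold.

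- **(G1)** All $w_j$ are regular, and any $r$ of the $u_j$ are linearly independent.
- **(G2)** For $(f,e)\in\mathcal P^{r+1}$, each of $T_0(e)$, $T_1(f)$ and $T_2(f,e)$ either is dense or contains at most $k_0$ of the $h_j$.
- **(G3)** Delete any $k_0+2d$ or fewer nodes. Then an element of $\mathcal P$ vanishing at all remaining nodes vanishes on $\mathcal S$, and one vanishing at all remaining nodes in $\mathcal V$ vanishes on $\mathcal V$.

Applying (G3) to a constant polynomial shows that $m>k_0+2d$.

**Lemma 3.** *Almost surely, $(w_1,\dots,w_m)$ is generic for all sufficiently large $m$.*

*Proof.* Property (G1) follows from Lemma 2 and (C2).

Each family in (G2) is a constructible family of subsets of $\mathbb P^{r-1}$ with at most $k_0$ parameters. A member that is not dense has dimension at most $r-2$. The $(k_0+1)$-tuples lying in a common such member therefore form a constructible set of dimension at most
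$$k_0+(k_0+1)(r-2)<(k_0+1)(r-1).$$
This set has probability zero by (C2).

For (G3), recall that $\mathcal P$ is finite-dimensional and that proper algebraic subsets of $\mathcal V$ are null. So almost surely a finite initial block of the sequence has both vanishing properties, before any deletion. Repeating the argument gives $k_0+2d+1$ disjoint blocks with these properties, and one of them survives any permitted deletion. ∎

The next lemma establishes global and infinitesimal rigidity. These notions were brought to low-rank matrix problems by Singer and Cucuringu (2010).

**Lemma 4.** *Let $(w_1,\dots,w_m)$ be generic.*

*(1) Let $J'$ be a signature, let $w'_i\in\mathbb R^d$, and write $a'_{ij}=a'(w'_i,w'_j)$ and $b'_{ij}=b'(w'_i,w'_j)$. Suppose that $b_{ij}a'_{ij}=a_{ij}b'_{ij}>0$ for all $i\ne j$. Then $J'=J$, and $w'_i=t_i\,gw_i$ for some $g\in\mathcal G$ and nonzero scalars $t_i$.*

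*(2) Suppose that $\dot w_i\in\mathbb R^d$ satisfy, for all $i\neq j$,*
$$b_{ij}\{a(\dot w_i,w_j)+a(w_i,\dot w_j)\}=a_{ij}\{b(\dot w_i,w_j)+b(w_i,\dot w_j)\}.\tag{A.1}$$
*Then $\dot w_i=t_iw_i+\dot gw_i$ for some scalars $t_i$ and some $\dot g$ in the Lie algebra of $\mathcal G$.*

*Proof.* Both parts use the following two claims.

*Claim A.* Let $M(x)$ have one row for each node, at most $d+1$ columns, and polynomial entries of degree at most two. Suppose that, for each node $i$, a vector $z_i$ is annihilated by all rows $j\neq i$ of $M(w_i)$. Then there are a node $i_0$ with $w_{i_0}\in\mathcal V$ and a vector $z(x)$ with entries in $\mathcal P$ such that $Mz=0$ on $\mathcal V$ and $z(w_{i_0})=z_{i_0}$.

To prove this, take a minor $q$ of largest order that is not identically zero on $\mathcal V$, and let $K_0$ be its set of rows. By (G3), some $i_0\notin K_0$ has $w_{i_0}\in\mathcal V$ and $q(w_{i_0})\ne0$. Cramer's rule gives vectors with entries in $\mathcal P$ that span the kernel of the rows $K_0$ wherever $q\ne0$. At such points of $\mathcal V$, every other row is a combination of the rows $K_0$. So $M$ annihilates these vectors on all of $\mathcal V$. A linear combination of them equals $z_{i_0}$ at $w_{i_0}$.

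*Claim B.* Let $S$ contain all but at most $k_0$ nodes. Suppose that the numbers $(u_i^\top Qu_j)\,b_{ij}/a_{ij}$, for distinct $i,j\in S$, are the off-diagonal entries of a matrix of rank at most $2d_2$. Then $Q$ is a multiple of $J_1$.

To prove this, take any $K\subset S$ with $|K|=2d_2+1$. The corresponding columns satisfy a linear relation with coefficients $c_j$, not all zero. After clearing denominators,
$$\sum_{j\in K}c_j\,\{u(x)^\top Qu_j\}\,b(x,w_j)\prod_{k\in K\setminus\{j\}}a(x,w_k)=0$$
at every node of $S\setminus K$. By (G3) this holds on $\mathcal V$. Choose $j$ with $c_j\ne0$ and restrict to $\mathcal V_{h_j}$, where only the $j$th term remains. By (G1) and irreducibility, $u^\top Qu_j=0$ there, so $u_j$ is an eigenvector of $J_1Q$. Thus all but at most $2d_2$ of the $u_j$, $j\in S$, are eigenvectors. They include $r+1$ vectors in general position, so $J_1Q$ is a scalar matrix.

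*Proof of (1).* Apply Claim A with $z_i=w_i'$ and the rows
$$\big(b(x,w_j)J_1'u_j',\ -a(x,w_j)J_2'v_j'\big).$$
Let $f$ be the first $r$ coordinates of the resulting $z$. On $\mathcal V_{h_j}$ we have $b(\cdot,w_j)\,f^\top J_1'u'_j=0$, so $f^\top J_1'u_j'=0$ there by regularity. At $w_{i_0}$ this function equals $a'_{i_0j}$, which is nonzero for $j\ne i_0$. Hence $T_1(f)$ contains at least $m-1>k_0$ of the $h_j$. By (G2) and Lemma 1(1), $f=sGu$.

Apply (G2) to $T_0$ of a coordinate of $f$. This gives a set $S$, omitting at most $k_0$ nodes, such that $s\not\equiv0$ on $\mathcal V_{h_j}$ for $j\in S$. For these $j$ we have $G^\top J_1'u_j'\parallel J_1u_j$. Thus
$$u_j'=t_jG_1u_j\qquad(j\in S),$$
with $G_1$ invertible and $t_j\neq0$. We may take $G_1$ and the $t_j$ real, since $r+1$ real vectors in general position and their real images determine a real projective map.

For distinct $i,j\in S$ and $Q=G_1^\top J_1'G_1$, we have $(u_i^\top Qu_j)b_{ij}/a_{ij}=b'_{ij}/(t_it_j)$. Claim B gives $Q=cJ_1$. Positivity gives $ct_it_j>0$ for every pair, and applying this to three nodes shows that $c>0$. After rescaling $G_1$ we may assume $c=1$. Then $b'_{ij}=t_it_jb_{ij}$ for distinct $i,j\in S$.

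By (G3) and (C2), there are $d_2$ nodes $k\in S$ with linearly independent $v_k$. Let $S'$ be the rest of $S$. The $v_j$, $j\in S'$, span $\mathbb R^{d_2}$, and they still do so after any one is removed. The equations $v_k'^\top J_2'v_j'=t_kt_j\,v_k^\top J_2v_j$ therefore show that the $v'_k$ are independent, and that $v_j'=t_jG_2v_j$ on $S'$ for a fixed matrix $G_2$. The equations within $S'$ then give $G_2^\top J_2'G_2=J_2$. By Sylvester's law of inertia, $J'=J$ and $g=\operatorname{diag}(G_1,G_2)\in\mathcal G$.

Finally, let $i$ be any node. The hypothesis now reads $\Psi_{w_i}(g^{-1}w_i',w_j)=0$ for $j\in S'\setminus\{i\}$. By (G3), $\Psi_{w_i}(g^{-1}w'_i,\cdot)$ vanishes on $\mathcal S$. Since $\iota(w_i)>0$, we conclude that $g^{-1}w_i'\parallel w_i$.

*Proof of (2).* Vectors of the asserted form solve (A.1), so we may subtract them freely. Apply Claim A with $z_i=(\dot w_i,1)$ and the rows
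$$\big(b(x,w_j)J_1u_j,\ -a(x,w_j)J_2v_j,\ b(x,w_j)a(x,\dot w_j)-a(x,w_j)b(x,\dot w_j)\big).$$
Let $f$ be the first $r$ coordinates of $z$ and let $e$ be the last, so that $e(w_{i_0})=1$. By regularity,
$$f^\top J_1u_j+e\,u^\top J_1\dot u_j=0\quad\text{on }\mathcal V_{h_j}.$$
Hence every $h_j$ lies in $T_2(f,e)$. By (G2) and Lemma 1(2), $f=eGu+su$.

Let $S=\{j:h_j\notin T_0(e)\}$, which omits at most $k_0$ nodes. For $j\in S$ the last display gives $G^\top J_1u_j+J_1\dot u_j\parallel J_1u_j$. Taking real parts, $\dot u_j=G_1u_j+t_ju_j$ with $G_1$ and $t_j$ real. Subtract $t_jw_j$ from $\dot w_j$. Claim B then gives $G_1^\top J_1+J_1G_1=2cJ_1$. After subtracting $cw_j$ as well, we may assume $c=0$.

Now (A.1) gives $\dot v_i^\top J_2v_j+v_i^\top J_2\dot v_j=0$ for distinct $i,j\in S$. Define $S'$ as in part (1). The same spanning argument yields $\dot v_j=G_2v_j$ on $S'$, with $G_2^\top J_2+J_2G_2=0$. Subtract $\operatorname{diag}(G_1,G_2)w_j$ from every $\dot w_j$, so that $\dot w_j=0$ on $S'$. For any node $i$, (A.1) becomes $\Psi_{w_i}(\dot w_i,w_j)=0$ for $j\in S'\setminus\{i\}$. As before, $\dot w_i\parallel w_i$. ∎

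### A.2 Proof of Theorem 1

(1) Sufficiency is clear from (2.2). For necessity, choose a signature $J'$ and vectors $w'_i\in\mathbb R^d$ with $A'_{ij}=\rho a'_{ij}$ and $B'_{ij}=b'_{ij}$ for all $i,j$. Equality of the laws means that $b_{ij}a'_{ij}=a_{ij}b'_{ij}$ for $i\ne j$. Lemmas 3 and 4(1) give $w_i'=t_igw_i$, and the $t_i$ have a common sign by positivity. Take $D=\operatorname{diag}(|t_i|/\tau_i)$.

(2) By continuity, the identity $R_{12}R_{34}=R_{14}R_{32}$ holds throughout $\mathcal S^4$. Fixing $w_3=w_4$ shows that $R_{ij}=\gamma_i\gamma_j$ for positive numbers $\gamma_i$. Take $A'_{ij}=\rho\gamma_i\gamma_jB'_{ij}$. ∎

### A.3 Proof of Theorem 2

The positivity of $\iota$ is part of Lemma 2. For a trial signature and families $z,z'$, put
$$W(z,z')_{ij}=b_{ij}\,a'(z_i,z'_j)-a_{ij}\,b'(z_i,z'_j).$$
Call a family $w'$ *admissible* if $\|w_j'\|\le3$ for all $j$ and $b'(w_i',w_j')\ge1/(2\kappa)$ for all $i\ne j$. Call a tuple $K$ of nodes *$C$-norming* if
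$$\sup_{\mathcal S}|q|\le C\max_{k\in K}|q(w_k)|$$
for every form $q$ that is bilinear in $(u,v)$. Each $\Psi_x(\xi,\cdot)$ is such a form. We first turn Lemma 4 into a stability bound.

**Lemma 5.** *There are constants $\delta_0,c,C>0$ such that, almost surely, the following holds for all large $p$. Let $|I|\ge(1-2\delta_0)p$, and let $(w'_j)_{j\in I}$ be admissible with $\epsilon:=\|W(w',w')\|_F/p\le c$. Let $(z_i)_{i\in I'}$ be any family with $I'\subset[p]$ and $\max_i\|z_i\|\le L$. Then $J'=J$, and there is $g\in\mathcal G$ with $\|g\|=\|g^{-1}\|\le C$ and*
$$\frac1p\sum_{i\in I'}\sup_{y\in\mathcal S}\Psi_{w_i}(gz_i,y)^2\le C\Big(L^2\epsilon^2+\frac{\|W(z,w')\|_F^2}{p^2}\Big).\tag{A.2}$$
*Moreover, $\|gw_k'-tw_k\|\le C\epsilon$ for some $k\in I$ and some $t$ with $|t|\ge1/C$.*

*Proof.* Fix $m$ such that an $m$-tuple is generic with probability above $7/8$. For a generic tuple and a trial signature, let $F(w')$ be the vector of off-diagonal entries of the $m\times m$ matrix $W(w',w')$. The admissible $m$-tuples form a compact set. By Lemma 4(1), $F$ has no zero in this set unless $J'=J$. In that case, all its zeros there lie in the orbit of $(w_1,\dots,w_m)$ under $\mathcal G$ and node-wise scaling.

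This group multiplies each entry $F_{kl}$ by $t_kt_l$. By Lemma 4(2), the kernel of the derivative of $F$ at a zero $w^0$ is therefore the tangent space of the orbit. By the submersion theorem, every $w'$ near $w^0$ is the image of $w^0+e$ under a group element near the identity, where $e$ is small and orthogonal to that kernel. For such $w'$ we have $\|F(w')\|\gtrsim\|F(w^0+e)\|\gtrsim\|e\|$.

Finitely many of these neighbourhoods cover the zeros, and $\|F\|$ is bounded below on the rest of the compact set. So there is a finite $C_1$, depending on the tuple, with the following property. If $w'$ is admissible and $\|F(w')\|\le1/C_1$, then $J'=J$ and
$$\max_k\|gw_k'-t_kw_k\|\le C_1\|F(w')\|,\qquad\|g\|\le C_1,\qquad\min_k|t_k|\ge1/C_1\tag{A.3}$$
for some $g\in\mathcal G$ and scalars $t_k$. By (G3), we can enlarge $C_1$ so that the tuple is also $C_1$-norming.

The tuples for which a given $C_1$ has both properties form a Borel set, since the first property is semialgebraic and the second is closed. These sets increase with $C_1$. Fix $C_1$ so that the set has probability above $7/8$. By the strong law for U-statistics, for large $p$ it contains at least three quarters of all tuples $K$ of $m$ distinct nodes.

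Take $\delta_0=1/(16m)$, so that at most one eighth of all tuples are not contained in $I$. By Markov's inequality, we can choose a tuple $K\subset I$ in the above set such that
$$\sum_{k\ne l\in K}W(w',w')_{kl}^2\lesssim\epsilon^2,\qquad\sum_{k\in K}\sum_{i\in I'}W(z,w')_{ik}^2\lesssim\frac{\|W(z,w')\|_F^2}{p}.$$
For small $c$, (A.3) applies to $K$ and gives the last assertion. Since $g$ preserves $a$ and $b$,
$$W(z,w')_{ik}=t_k\Psi_{w_i}(gz_i,w_k)+O(L\epsilon)\qquad(k\in K).$$
The norming property now gives (A.2). Finally, $G_k^{-1}=J_kG_k^\top J_k$ gives $\|g^{-1}\|=\|g\|$. ∎

We now analyse the algorithm with $\delta\le\delta_0$. The loss is bounded, so we may assume that $\varepsilon$ is below any fixed constant.

*Comparison of $\mathcal E$ and $W$.* By (2.2) and (3.1),
$$\mathcal E(z,z')_{ij}=\frac{W(z,z')_{ij}}{\rho a_{ij}+b_{ij}}-(Y_{ij}-P_{ij})\{a'(z_i,z'_j)+\rho^{-1}b'(z_i,z'_j)\}.$$
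Recall Schur's bound $\|M\circ(x_i^\top y_j)\|\le\|M\|\max_i\|x_i\|\max_j\|y_j\|$, and note that $W(z,z')$ has rank at most $2d_1d_2$. With $L=\max_i\|z_i\|\max_j\|z_j'\|$, we obtain
$$\|\mathcal E\|\le\kappa\|W\|_F+L\varepsilon p,\qquad\|W\|_F\le\sqrt{2d_1d_2}\,\big(\|\mathcal E\|+L\varepsilon p\big).\tag{A.4}$$
These bounds hold for all index sets and families, including data-dependent ones.

*Step 1.* Write
$$P_{ij}/\rho=\sum_{k\ge0}a_{ij}(1-\rho a_{ij}-b_{ij})^k.$$
The $k$th term is a matrix of rank at most $d_1\binom{k+d}{d}$, with entries in $[0,(1-1/\kappa)^k]$. Hence $\|P\|_*\lesssim p\rho$.

Let $\bar P$ be the soft-thresholded matrix. Then $\|\bar P-P\|\le2\varepsilon p\rho$, and Weyl's inequality gives $\|\bar P\|_*\le\|P\|_*$. So
$$\|\bar P-P\|_F^2\le\|\bar P-P\|\,\|\bar P-P\|_*\lesssim\varepsilon p^2\rho^2.$$
Truncation cannot increase this error, since $R_{ij}\le\kappa$. Therefore $\|\hat R-R\|_F^2\lesssim\varepsilon p^2$.

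*Step 2.* We exhibit one good candidate. The span of $\{u(x)\otimes v(x):x\in\mathcal S\}$ has dimension at most $d_1d_2$. So, for some constant $C$, a tuple of $d_1d_2$ nodes is $C$-norming with positive probability. By the strong law and Markov's inequality, for large $p$ there is a $C$-norming tuple $K$ with
$$\sum_{k\in K}\sum_j(\hat R_{kj}-R_{kj})^2\lesssim\varepsilon p.$$
Take this $K$, the signature $J'=J$, and the net points $\check w_k$ closest to $w_k$.

Put $M_j\xi=\big(\Psi_{w_j}(\xi,w_k)/b_{kj}\big)_{k\in K}$ and $e_j=\|\hat M_j-M_j\|$. Then
$$M_jw_j=0,\qquad\sigma_{d-1}(M_j)\gtrsim\sqrt{\iota(w_j)},\qquad\sum_je_j^2\lesssim\varepsilon p.$$
Since $\iota>0$ almost everywhere, there is a constant $\sigma_0>0$ such that $\sigma_{d-1}(M_j)\ge2\sigma_0$ for all but $\delta p/2$ nodes. At most $O(\varepsilon p)$ nodes have $e_j>\sigma_0$. Hence every node selected in Step 2(a) has $\sigma_{d-1}(\hat M_j)\ge\sigma_0$, and so
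$$\sin\angle(\tilde w_j,w_j)\le\|\hat M_jw_j\|/\sigma_0\le e_j/\sigma_0.$$
By (C1), the sign rule chooses the correct sign whenever $e_j$ is below a small constant. Thus $\|\tilde w_j-w_j\|\lesssim e_j$ for all $j\in I$.

The matrix in Step 2(b) equals $\mathcal E(\tilde w+\Delta,\tilde w+\Delta)-\mathcal E(\Delta,\Delta)$. For feasible $\Delta$, (A.4) gives
$$\|\mathcal E(\Delta,\Delta)\|\lesssim\sum_j\|\Delta_j\|^2+\varepsilon p.$$
The choice $\Delta=w-\tilde w$ is feasible and has objective value $O(\varepsilon p)$, because $W(w,w)=0$. The minimizer therefore satisfies
$$\|\mathcal E(w',w')\|\lesssim\varepsilon p,\qquad\sum_{j\in I}\|w_j'-w_j\|^2\lesssim\varepsilon p.$$
Every pair deleted in Step 2(c) contains a node with $\|w_j'-w_j\|>1/(8\kappa)$. So only $O(\varepsilon p)$ nodes are deleted, and this candidate is eligible in Step 3.

*Step 3.* From now on, $(J',I,w')$ denotes the selected candidate. It is admissible and has $\|\mathcal E(w',w')\|\lesssim\varepsilon p$. By (A.4), $\|W(w',w')\|_F\lesssim\varepsilon p$. Lemma 5 with $z=w'$ gives $J'=J$, a bounded $g\in\mathcal G$ and a node $k\in I$ such that
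$$\sum_{j\in I}\sup_{y\in\mathcal S}\Psi_{w_j}(gw_j',y)^2\lesssim p\varepsilon^2,\qquad\min_{i\in[p]}|b(w_i,gw_k')|\gtrsim1.\tag{A.5}$$

*Step 4.* The family $z_i=g^{-1}w_i/b(w_i,gw_k')$ is bounded and is feasible for this $k$. It satisfies
$$W(z,w')_{ij}=\Psi_{w_j}(gw_j',w_i)/b(w_i,gw_k').$$
By (A.5) and (A.4), its objective value is $O(\varepsilon p)$. The minimizer therefore has $\max_i\|\hat w_i\|\lesssim1$ and, by (A.4) again, $\|W(\hat w,w')\|_F\lesssim\varepsilon p$.

Apply Lemma 5 with $z=\hat w$. For some bounded $\hat g\in\mathcal G$,
$$\frac1p\sum_{i=1}^p\iota(w_i)\,\|\hat g\hat w_i\|^2\sin^2\angle(\hat g\hat w_i,w_i)\le\frac1p\sum_{i=1}^p\sup_{y\in\mathcal S}\Psi_{w_i}(\hat g\hat w_i,y)^2\lesssim\varepsilon^2.$$
The constraint in Step 4 forces $\|\hat w_i\|\ge1/3$, so $\|\hat g\hat w_i\|\gtrsim1$. This proves the theorem. ∎

### A.4 Proof of Corollary 1

Condition on the positions and the time scales. It suffices to show that $\|Y-P\|\lesssim p\rho N^{-1/2}$ with probability tending to one. The diagonal of $P$ contributes at most $\kappa\rho$, which is within this bound because $N\le p^2$.

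(1) Put $D=p\max_{ij}P_{ij}\le\kappa p\rho$. Le, Levina and Vershynin (2017, Theorem 1.1) prove that the following holds with probability at least $1-1/p$. If the edges at any $10p/D$ or fewer nodes are removed, and the resulting maximum degree is $D'$, then the resulting adjacency matrix is within $C(\sqrt D+\sqrt{D'})$ of $EX_1$ in spectral norm.

By Chernoff's bound, the expected number of nodes of degree above $2\kappa p\rho$ is at most $pe^{-\kappa p\rho/3}=o(p/D)$. Markov's inequality completes the argument.

(2) Put $n_*=\max(1,n\omega)$. Each edge is a stationary reversible chain with second eigenvalue $\lambda=1-A_{ij}-B_{ij}\in[0,1-\omega/\kappa^2]$. Summing its autocovariances gives $\operatorname{Var}(Y_{ij})\lesssim\rho/n_*$. By León and Perron (2004),
$$P(|Y_{ij}-P_{ij}|\ge s)\le2\exp\{-2ns^2(1-\lambda)/(1+\lambda)\}.$$
So $|Y_{ij}-P_{ij}|$ exceeds $s_*=C\sqrt{\log p/n_*}$ with probability at most $p^{-4}$. Truncating the off-diagonal entries at $s_*$ and recentring them therefore changes the matrix by at most $p^{-3}$ in norm, with probability tending to one.

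We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). For a symmetric matrix $M$ with independent centred entries bounded by $2s_*$, and with row sums of variances at most $\sigma^2$, they give
$$P(\|M\|\ge5\sigma+s)\le p\exp\{-s^2/(Cs_*^2)\}.$$
Hence, with probability tending to one,
$$\|Y-EY\|\lesssim\sqrt{p\rho/n_*}+\log p/\sqrt{n_*}\lesssim p\rho N^{-1/2}.\qquad∎$$

### A.5 Proof of Theorem 3

Choose $c_1>0$ with $\mu(\iota\ge c_1)>0$. Let $I_1$ and $I_2$ be the odd-numbered and even-numbered nodes with $\iota(w_i)\ge c_1$. By the strong law and (C2), for large $p$ we have $|I_1|\gtrsim p$, and the smallest eigenvalue of $\sum_{j\in I_2}u_ju_j^\top$ is at least $cp$.

For each $i\in I_1$, fix a rotation of $u_i$ through the angle $c_0N^{-1/2}$. For $\nu\in\{0,1\}^{I_1}$, let $w^\nu\in\mathcal N$ be obtained by applying the rotations with $\nu_i=1$. If $c_0$ is small, these configurations satisfy $a_{ij}\ge1/(2\kappa)$ for all $i,j$, and $\iota(w_i^\nu)\ge c_1/2$ on $I_1\cup I_2$.

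Given an estimator $\hat w$, let $\tilde R_{ij}$ be $a(\hat w_i,\hat w_j)/b(\hat w_i,\hat w_j)$ truncated to $[0,\kappa]$, and zero if the ratio is undefined. It is invariant under $\mathcal G$ and node-wise scaling. So, for every $g\in\mathcal G$,
$$|\tilde R_{ij}-R^\nu_{ij}|\lesssim\sin\angle(g\hat w_i,w_i^\nu)+\sin\angle(g\hat w_j,w_j^\nu).$$
Consequently,
$$\mathcal L(\hat w,w^\nu)\gtrsim\frac1{p^2}\sum_{i\in I_1}\sum_{j\in I_2}(\tilde R_{ij}-R_{ij}^\nu)^2.\tag{A.6}$$
The row $(R^\nu_{ij})_{j\in I_2}$ depends on $\nu$ only through $\nu_i$. Its two possible values are at squared distance at least $c\,pc_0^2/N$.

Changing $\nu_i$ leaves $B$ fixed and changes each of the $p-1$ probabilities $A_{ij}$ by a relative amount $O(c_0N^{-1/2})$. For each such edge, the initial state contributes $O(\rho c_0^2/N)$ to the Kullback–Leibler divergence, and each transition contributes $O(\rho\omega c_0^2/N)$. The total is $O(c_0^2)$. By Pinsker's inequality, neighbouring hypotheses are within total variation distance $1/2$ when $c_0$ is small.

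By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\nu$ then has worst-case expected Hamming error at least $|I_1|/4$. Estimate each $\nu_i$ by choosing the row nearer to $(\tilde R_{ij})_{j\in I_2}$. Each error adds at least $c\,pc_0^2/(4N)$ to the double sum in (A.6). Hence $\max_\nu E_{w^\nu}\mathcal L(\hat w,w^\nu)\gtrsim1/N$. ∎
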